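# Sample Complexity of Optimal Transport Functionals: A Higher-Order Debiasing Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal transport map is often learned in order to report a single number, such as the average prediction of a transferred model on a subpopulation. We determine how many samples such a number requires. For two unknown densities of Hölder smoothness $\alpha$ on the $d$-dimensional torus, the minimax error for every nondegenerate smooth integral functional of the map is $n^{-r+o(1)}$, where

$$r=\min\Big\{\frac12,\ \frac{4\alpha+2}{4\alpha+d},\ \frac{(\alpha+1)(2\alpha+1)}{2\alpha+d}\Big\}.$$

For non-integer $\alpha$, the bounds match up to constants unless the third term attains the minimum. In comparison, the exponent for the map itself is $(\alpha+1)/(2\alpha+d)$. The third regime arises because the fine structures of the two densities can be aligned only as accurately as the map can be learned. We also obtain the smoothness threshold for root-$n$ estimation, and a central limit theorem above it.

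## I. Introduction

Optimal transport (OT) gives a canonical correspondence between two distributions that are observed through unpaired samples. It is used to carry a pretrained model to a new domain [1], to construct counterfactual outcomes [2], and to follow cell populations over time [3]. The final output in these applications is often an average of the form $\mathbb E f(X,T(X))$, where $T$ is the OT map. One expects an average to be easier to learn than the map. To our knowledge, neither its minimax rate nor the smoothness needed for root-$n$ estimation has been determined for continuous distributions in general dimension.

*Statistical optimal transport.* The authors of [4] find the minimax rate for smooth OT maps, up to logarithms. The authors of [5], [6] attain it by plug-in estimators, with $L^2$ error $n^{-(\alpha+1)/(2\alpha+d)}$ for $\alpha$-smooth densities and $d\ge3$. The work [5] also proves a central limit theorem for one special functional, the transport cost.

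The authors of [7] linearize the Monge–Ampère equation on the torus and obtain pointwise limit laws for the map. This linearization is developed further in [8]. Recently, the authors of [9] obtain fast rates and a functional central limit theorem for empirical potentials. Root-$n$ rates for linear functionals are known when the target is finitely supported [10], and under a fixed entropic regularization [11]. See [12] for a survey.

*Estimation of nonlinear functionals.* For quadratic and other smooth integral functionals of a density, the authors of [13], [14] identify an elbow between a parametric and a nonparametric regime. Corrections of third and higher order, including the removal of terms whose variance exceeds their size, are developed in [15]–[17]. Lower bounds use random sign perturbations [14], [18] or, for nonsmooth functionals, priors with matching moments [19], [20]. We use all of these devices.

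The obstacle in our problem is that the target density enters the Monge–Ampère equation composed with the unknown map. Repeated differentiation of the functional therefore differentiates a density of limited smoothness.

*Our work.* We bound the derivatives of all orders at densities of bandwidth $\Lambda$, and show that each order costs one factor of $\Lambda$ times the displacement caused by the perturbation. An expansion around a pilot estimate is then accurate at all spatial scales coarser than the error of the pilot map. Estimating selected terms of this expansion gives the upper bound. A two-scale construction shows that no estimator avoids this restriction on the scale.

*Organization of the paper.* Section II describes the model and establishes the derivative bounds. Section III states the main theorem and analyzes the estimator. Section IV proves the lower bounds.

*Notations.*

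- Functions on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ are identified with periodic functions. Unmarked integrals are Lebesgue integrals over $\mathbb T^d$.
- Operators act on pairs $e=(e^p,e^q)$ componentwise, and $\langle\psi,e\rangle=\int\psi^pe^p+\int\psi^qe^q$.
- $\mathcal C^s$ is the Hölder space, normed so that $\|1\|_{\mathcal C^s}=1$. "Smooth" means $\mathcal C^\infty$.
- For $e$ of mean zero, $\|e\|_{H^{-N}}=\|(-\Delta)^{-N/2}e\|_2$ and $\mathcal Ie=\nabla\Delta^{-1}e$. Thus $\operatorname{div}\mathcal Ie=e$ and $\|\mathcal Ie\|_2=\|e\|_{H^{-1}}$.
- $F$ has *degree at most $\Lambda$* if its Fourier coefficients vanish for $|\xi|>\Lambda$. For $\Lambda\ge1$ and $0<\delta<1$, such $F$ satisfy $\|\nabla F\|\le C\Lambda\|F\|$ in $L^2$, $L^\infty$ and $\mathcal C^\delta$, and $\|F\|_{\mathcal C^\delta}\le C\Lambda^\delta\|F\|_\infty$.
- Positive constants $c,C$ do not depend on $n$ or on the unknown densities, and $n$ is taken sufficiently large.

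## II. Problem Setting and Preliminary Analysis

Fix $d\ge2$ and $L>1$. Let $\mathcal P(s,L)$ be the convex set of pairs $\rho=(p,q)$ of probability densities on $\mathbb T^d$ with $\|p\|_{\mathcal C^s},\|q\|_{\mathcal C^s}\le L$ and $p,q\ge1/L$. For an unknown $\rho\in\mathcal P(\alpha,L)$, we observe mutually independent $X_1,\dots,X_n\sim p$ and $Y_1,\dots,Y_n\sim q$.

### A. Transport Maps and Their Functionals

We rely on the regularity theory for periodic transport [21], [22], in the uniform form recorded in [5].

**Theorem II.1** ([5], [21], [22]). *Let $s>0$ be non-integer and $\rho\in\mathcal P(s,L)$. There is a unique periodic $u$ of mean zero such that $|x|^2/2+u(x)$ is convex and $T=\mathrm{id}+\nabla u$ pushes $p$ forward to $q$. This is the OT map for the squared distance, and*

$$p=q(T)\det DT,\qquad \|u\|_{\mathcal C^{s+2}}\le C,\qquad DT\succeq C^{-1}I,\tag{II.1}$$

*where $C$ depends only on $d,s,L$.*

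Let $f,g$ be known smooth functions on $\mathbb R^d\times\mathbb R^d$, invariant under $(x,y)\mapsto(x+k,y+k)$ for $k\in\mathbb Z^d$. The functional and its minimax risk are

$$\theta(\rho)=\int f(x,T(x))\,p(x)\,dx+\int g(x,T(x))\,dx,\qquad 
\mathcal R_n=\inf_{\hat\theta}\sup_{\rho\in\mathcal P(\alpha,L)}\mathbb E|\hat\theta-\theta(\rho)|.$$

Examples include:

- the weighted average prediction of a transferred model $F\circ T$, with $f=\omega(x)F(y)$ and $g=0$;
- linear functionals of the map, with $f=\Omega(x)\cdot(y-x)$ and $g=0$;
- linear functionals $\int\omega u$ of the potential, with $\int\omega=0$, $f=0$ and $g=-\mathcal I\omega(x)\cdot(y-x)$.

### B. Derivatives via the Monge–Ampère Equation

Put $A=q(T)\operatorname{cof}DT=p\,(DT)^{-1}$. This matrix is symmetric and uniformly elliptic. For a vector field $H$, let $\mathcal GH=\nabla w$, where $w$ is a periodic solution of $\operatorname{div}(A\nabla w)=\operatorname{div}H$. In particular, $\mathcal G(A\nabla w)=\nabla w$. The energy and Schauder estimates [23, Chs. 6, 8] show that $\mathcal G$ is bounded on $L^2$ and on $\mathcal C^s$, uniformly over $\mathcal P(s,L)$, for non-integer $s$.

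Below, $f,g$ and their derivatives are evaluated at $(x,T(x))$. Define a mean-zero function $\zeta$ and the influence function $\psi=\psi_\rho$ by

$$\nabla\zeta=\mathcal G(pf_y+g_y),\qquad \psi=(\psi^p,\psi^q)=(f-\zeta,\ \zeta\circ T^{-1}).\tag{II.2}$$

Our basic identity compares two smooth positive pairs with $\tilde\rho-\rho=(\operatorname{div}E^p,\operatorname{div}E^q)$. With $T^a=T+a(\tilde T-T)$, it reads

$$\operatorname{div}\big(\bar A(\tilde T-T)\big)=\operatorname{div}\big(E^p-\operatorname{cof}(DT)\,E^q\circ T\big),\qquad 
\bar A=\int_0^1\tilde q(T^a)\operatorname{cof}(DT^a)\,da.\tag{II.3}$$

Indeed, cofactor matrices of Jacobians are divergence free. The left side is therefore $\int_0^1\partial_a[\tilde q(T^a)\det DT^a]\,da$, and both sides equal $\tilde p-\tilde q(T)\det DT$.

**Lemma II.2.** *Let $s>0$ be non-integer.*

1. *On $\mathcal P(s,L)$, we have $\|\zeta\|_{\mathcal C^{s+1}}+\|\psi\|_{\mathcal C^{s+1}}\le C$.*
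2. *Uniform convergence of pairs in $\mathcal P(s,L)$ implies convergence of $u$ in $\mathcal C^2$, of $\zeta$ and $\psi$ in $\mathcal C^1$, and of $\theta$.*
3. *On a finite-dimensional affine family of smooth positive pairs, $u,\zeta,\psi$ and $\theta$ depend smoothly on the parameters, and $D\theta(\rho)[e]=\langle\psi,e\rangle$.*

*Proof.* Part 1 follows from (II.1) and the bound on $\mathcal G$. Part 2 follows from these bounds, the Arzelà–Ascoli theorem, and the uniqueness of $u$ and $\zeta$.

For part 3, the derivative of $u\mapsto q(T)\det DT$ is $\operatorname{div}(A\nabla\,\cdot)$. It is an isomorphism between the mean-zero subspaces of $\mathcal C^{s'+2}$ and $\mathcal C^{s'}$ for every non-integer $s'>0$. The implicit function theorem and the uniqueness in Theorem II.1 give smooth dependence of $u$, and then of $\zeta$, $\psi$ and $\theta$.

Write a dot for the derivative in direction $e$. By (II.3), $\operatorname{div}(A\nabla\dot u)=e^p-e^q(T)\det DT$. Hence

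$$\dot\theta=\int fe^p+\int A\nabla\zeta\cdot\nabla\dot u=\int(f-\zeta)e^p+\int\zeta\,e^q(T)\det DT=\langle\psi,e\rangle.\qquad\square$$

To control higher derivatives, fix $\delta\in(0,1)$ and let $\Lambda\ge1$. Write $F\in\mathcal O_\Lambda$ if $\|\nabla^jF\|_{\mathcal C^\delta}\le C_j\Lambda^j$ for every $j\ge0$. Write $F\in\mathcal O^2_\Lambda$ if these bounds hold in $L^2$. In statements about these classes, the constants in the conclusion depend on those in the hypotheses, but never on $\Lambda$.

**Proposition II.3.** *Let $\rho\in\mathcal P(\delta,L)$ belong to $\mathcal O_\Lambda$, and let $e_i=\operatorname{div}E_i$ be smooth pairs.*

1. *If $\Lambda E_i\in\mathcal O_\Lambda$ for $2\le i\le k$, then for every integer $N\ge1$,*
$$|D^k\theta(\rho)[e_1,\dots,e_k]|\le C_{k,N}\,\Lambda^{N-1}\|e_1\|_{H^{-N}}.$$
2. *If $\Lambda E_2\in\mathcal O^2_\Lambda$, then the derivatives in direction $e_2$ satisfy $\Lambda\nabla\dot u,\ \nabla\dot\psi\in\mathcal O^2_\Lambda$.*

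*Proof.* We first show that $DT\in\mathcal O_\Lambda$. The bound for $j=0$ is (II.1). Suppose the bounds hold for all orders below $j$, and apply a spatial derivative $\partial^\gamma$ of order $j$ to

$$\log\det DT=\log p-\log q\circ T.$$

The only term containing $\nabla^jDT$ is $\operatorname{tr}((DT)^{-1}D^2\partial^\gamma u)$. Every other term has $\mathcal C^\delta$ norm at most $C\Lambda^j$ by the induction hypothesis. The Schauder estimate for $\partial^\gamma u$ gives the bound of order $j$.

It follows that $(DT)^{-1}$, $A$ and all partial derivatives of $f,g$ at $(x,T(x))$ belong to $\mathcal O_\Lambda$. Moreover, both $\mathcal O_\Lambda$ and $\mathcal O_\Lambda^2$ are preserved by

$$\text{multiplication by elements of }\mathcal O_\Lambda,\quad \Lambda^{-1}\nabla,\quad \text{composition with }T^{\pm1},\quad \mathcal G.\tag{II.4}$$

For $\mathcal G$, iterate the identity $\partial_l\mathcal GH=\mathcal G(\partial_lH-(\partial_lA)\mathcal GH)$. The other cases follow from the product and chain rules.

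For part 1, let $\rho_t=\rho+\sum_{i\ge2}t_ie_i$ and $W_t=\Lambda(T_t-T)$. From now on, $\partial^\gamma$ denotes a derivative in $t$ at $t=0$. Identity (II.3) gives $\operatorname{div}(\bar A_tW_t)=\operatorname{div}H_t$, where $H_t$ is linear in $t$ with coefficients in $\mathcal O_\Lambda$. Since $W_0=0$ and $\bar A_0=A$,

$$\partial^\gamma W=\mathcal G\Big(\partial^\gamma H-\sum_{0<\gamma'<\gamma}\binom{\gamma}{\gamma'}\,\partial^{\gamma-\gamma'}\bar A\ \partial^{\gamma'}W\Big).$$

For any $\gamma$, the derivative $\partial^\gamma\bar A$ is a polynomial in the entries of

$$DT,\quad(\Lambda^{-j}\nabla^jq)\circ T,\quad(\Lambda^{-j}\nabla^je_i^q)\circ T,\quad\partial^{\gamma'}W,\quad\Lambda^{-1}\nabla\partial^{\gamma'}W\qquad(\gamma'\le\gamma),$$

with coefficients independent of $\Lambda$. Induction on $|\gamma|$ gives $\partial^\gamma W\in\mathcal O_\Lambda$.

Consequently, all $t$-derivatives of $A_t$ and of $(pf_y+g_y)_t$ lie in $\mathcal O_\Lambda$. The same induction, applied to the equation for $\zeta_t$, gives $\partial^\gamma\nabla\zeta\in\mathcal O_\Lambda$. Finally,

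$$\nabla\psi_t^p=(f_x+DT\,f_y)_t-\nabla\zeta_t,\qquad(\nabla\psi_t^q)(T+W_t/\Lambda)=(DT_t)^{-1}\nabla\zeta_t.$$

The first formula gives $\partial^\gamma\nabla\psi^p\in\mathcal O_\Lambda$. Differentiating the second expresses $(\partial^\gamma\nabla\psi^q)\circ T$ through terms already controlled and the terms $(\Lambda^{-j}\nabla^j\partial^{\gamma'}\nabla\psi^q)\circ T$ with $\gamma'<\gamma$. By induction, $\partial^\gamma\nabla\psi^q\in\mathcal O_\Lambda$ as well. Part 1 follows from

$$D^k\theta[e_1,\dots,e_k]=\langle\partial_{t_2}\cdots\partial_{t_k}\psi,e_1\rangle.$$

For a first derivative, the same formulas produce $\dot W$ and $\nabla\dot\psi$ linearly from $\Lambda E_2$ by the operations (II.4). This proves part 2. $\square$

Suppose in particular that $\rho\in\mathcal P(\delta,L)$ and $e_2,\dots,e_k$ have degree at most $\Lambda$. Rescaling the directions gives

$$|D^k\theta(\rho)[e_1,\dots,e_k]|\le C\Lambda^{N-1}\|e_1\|_{H^{-N}}\prod_{i=2}^k\big(\Lambda^{1+\delta}\|\mathcal Ie_i\|_\infty\big),\tag{II.5}$$

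$$|D^2\theta(\rho)[e_1,e_2]|\le C\Lambda\|e_1\|_{H^{-1}}\|e_2\|_{H^{-1}}.\tag{II.6}$$

No restriction is placed on the degree of $e_1$.

## III. Sample Complexity of Transport Functionals

The upper bound holds for all $f,g$. A lower bound must exclude functionals such as $\mathbb EF(T(X))=\mathbb EF(Y)$, which can be estimated without any transport.

**Assumption III.1** (Nondegeneracy). For some $L_0<L$, there is a smooth pair $\rho_0\in\mathcal P(\alpha,L_0)$ whose associated $T_0,\zeta_0$ satisfy

$$v:=f_y(\cdot,T_0)-(DT_0)^{-1}\nabla\zeta_0\not\equiv0.$$

This assumption can be checked without solving any equation.

**Proposition III.2.** *Assumption III.1 holds in each of the following cases:*

1. *$g=0$, and at some point $(x,x)$ the matrix $M=(\partial_{y_i}\partial_{x_j}f)$ is not a multiple of the identity;*
2. *$\theta=\int\omega u$ for a nonzero smooth $\omega$ of mean zero.*

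*Proof.* In case 1, take $q=1$ and $p=\det(I+D^2u)$, where $u$ is smooth, periodic and small, with $\nabla u(x)=0$. If $v\equiv0$ for this pair, then $DT\,f_y$ is a gradient. Its Jacobian is the sum of two symmetric matrices and $DT\,(\partial_{y_i}\partial_{x_j}f)$, so $DT(x)M$ is symmetric.

The matrix $DT(x)$ can be any symmetric matrix near $I$. If $v\equiv0$ for all these pairs, then $M$ is symmetric and commutes with all symmetric matrices. It is thus a multiple of $I$, a contradiction.

In case 2, the uniform pair gives $v=\mathcal I\omega\not\equiv0$. $\square$

Define

$$\tau_0=\frac1{2\alpha+d},\qquad\tau_1=\frac2{4\alpha+d},\qquad\tau_2=\frac{\alpha+1}{2\alpha+d},\qquad r=\min\Big\{\frac12,\ (2\alpha+1)\tau_1,\ (2\alpha+1)\tau_2\Big\}.$$

Note that $\tau_0<\min(\tau_1,\tau_2)$ and $\tau_2\le1/2$.

**Theorem III.3.** *Let $d\ge2$, and let $\alpha>0$ be non-integer.*

1. *For every $\tau\in(\tau_0,\tau_2)$ with $\tau\le\tau_1$, there is an estimator such that*
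$$\sup_{\rho\in\mathcal P(\alpha,L)}\mathbb E|\hat\theta-\theta(\rho)|\le C\big(n^{-1/2}+n^{-(2\alpha+1)\tau}\big).$$
*If $(2\alpha+1)\tau>1/2$, then for each fixed $\rho$ it also satisfies*
$$\sqrt n(\hat\theta-\theta)\Rightarrow\mathcal N\big(0,\ \operatorname{Var}\psi^p(X_1)+\operatorname{Var}\psi^q(Y_1)\big).$$
2. *Under Assumption III.1, for every $\varepsilon>0$ there is $c>0$ such that*
$$\mathcal R_n\ge c\big(n^{-1/2}+n^{-(2\alpha+1)\tau_1}+n^{-(2\alpha+1)\tau_2-\varepsilon}\big).$$

*Thus, under Assumption III.1, $\mathcal R_n=n^{-r+o(1)}$. Moreover, $\mathcal R_n\asymp n^{-r}$ whenever $r<(2\alpha+1)\tau_2$, which is always the case for $\alpha>1$.*

*Proof.* The last assertions follow from parts 1 and 2 by taking $\tau=\tau_1$ when $\tau_1<\tau_2$, and $\tau$ close to $\tau_2$ otherwise. Part 2 is proved in Section IV. Here we prove part 1.

Choose an integer $K\ge2/(\tau_2-\tau)$. A small $\delta\in(0,\min(\alpha,1))$ will be fixed at the end. The notation $n^{O(\delta)}$ absorbs constants and logarithms, and the constant in its exponent depends only on $K,\alpha,d$.

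**The pilot.** Let $\chi:\mathbb R^d\to[0,1]$ be smooth and even, equal to $1$ for $|\xi|\le1/2$ and to $0$ for $|\xi|\ge1$. Let $S_j$ be the Fourier multiplier $\chi(\xi/2^j)$, so that $S_0$ takes the mean. Choose integers $j_0<J$ with

$$\lambda_0:=2^{j_0}\asymp n^{\tau_0},\qquad\lambda:=2^J\asymp n^\tau.$$

Put $P_{j_0}=S_{j_0}-S_0$, and $P_j=S_j-S_{j-1}$ for $j>j_0$. The standard Littlewood–Paley estimates give

$$\|S_jF\|_{\mathcal C^s}+2^{js}\|F-S_jF\|_\infty\le C\|F\|_{\mathcal C^s},\qquad\|\mathcal IP_j\rho\|_\infty\le C2^{-j(\alpha+1)}\quad(j>j_0).$$

Write $Z_i=(X_i,Y_i)$ and $\delta_{Z_i}=(\delta_{X_i},\delta_{Y_i})$, and split the sample into two halves. Let $\bar\rho$ be the pair of empirical measures of the first half, and set $\hat\rho=S_{j_0}\bar\rho$. Then

$$e:=S_J\rho-\hat\rho=\sum_{j=j_0}^Je_j,\qquad e_{j_0}=P_{j_0}(\rho-\bar\rho),\qquad e_j=P_j\rho\quad(j>j_0).$$

The kernel of $\mathcal IP_{j_0}$ has squared $L^2$ norm at most $C\lambda_0^{d-2}\log n$ and supremum at most $C\lambda_0^{d-1}$. Apply Bernstein's concentration inequality on a grid of polynomial size. With probability at least $1-1/n$,

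$$\|\mathcal Ie_j\|_\infty\le C2^{-j(\alpha+1)}\log n\qquad(j_0\le j\le J).\tag{III.1}$$

On this event, $\|\mathcal Ie\|_\infty\le Cn^{-\tau_2}\log n$ and $\|e_{j_0}\|_{\mathcal C^\delta}\le C\lambda_0^{\delta-\alpha}\log n\to0$. Hence the segment from $\hat\rho$ to $S_J\rho$ lies in $\mathcal P(\delta,L')$ for a fixed $L'$. We condition on a first half satisfying (III.1).

**The estimator.** The pair $\hat e_j(Z)=e_j+P_j(\delta_Z-\rho)$ is computable from the data, since $\rho$ cancels. For $\mathbf j=(j_1,\dots,j_k)\in\{j_0,\dots,J\}^k$, let $U_{\mathbf j}$ be the average of

$$D^k\theta(\hat\rho)[\hat e_{j_1}(Z_{i_1}),\dots,\hat e_{j_k}(Z_{i_k})]$$

over distinct indices $i_1,\dots,i_k$ in the second half. Its mean is $\theta_{\mathbf j}:=D^k\theta(\hat\rho)[e_{j_1},\dots,e_{j_k}]$.

For $k\le2$, we retain every $\mathbf j$. For $k\ge3$, let $\nu_1\ge\dots\ge\nu_k$ be the numbers $2^{j_i}$ in decreasing order, and define

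$$B_{\mathbf j}=\nu_1^{-2\alpha-1}\prod_{i=3}^k\frac{\nu_1}{\nu_i^{\alpha+1}},\qquad 
V_{\mathbf j}=\frac{\nu_1^{d/2-1}}n\prod_{i=3}^k\frac{\nu_1\nu_i^{d/2-1}}{\sqrt n}.$$

These will control the costs of omitting and of estimating $\theta_{\mathbf j}$, respectively. We retain $\mathbf j$ if $\nu_1\le n^\delta\nu_2$ and $V_{\mathbf j}\le B_{\mathbf j}$. Set

$$\tilde\theta=\theta(\hat\rho)+\sum_{k=1}^K\frac1{k!}\sum_{\mathbf j\text{ retained}}U_{\mathbf j},$$

with $\tilde\theta=0$ if $\hat\rho$ is not positive.

The error of $\tilde\theta$ has four parts: (a) the truncation $\theta(\rho)-\theta(S_J\rho)$, (b) the Taylor remainder, (c) the errors of orders one and two, and (d) the errors of orders $3,\dots,K$.

$\boxed{\text{Term (a)}}$ For $j>J$, the segment from $S_{j-1}\rho$ to $S_j\rho$ lies in $\mathcal P(\alpha,L')$, after enlarging $L'$. The Fourier coefficients of $P_j\rho$ vanish for $|\xi|\le2^{j-2}$. By Lemma II.2, the derivative of $\theta$ along this segment satisfies

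$$|\langle\psi,P_j\rho\rangle|=|\langle\psi-S_{j-2}\psi,P_j\rho\rangle|\le C2^{-j(\alpha+1)}2^{-j\alpha}.$$

Summing over $j>J$ and using the continuity of $\theta$ gives $|\theta(\rho)-\theta(S_J\rho)|\le C\lambda^{-2\alpha-1}$.

$\boxed{\text{Term (b)}}$ Apply (II.5) with $k=K+1$, $N=1$ and $\Lambda=\lambda$ along the segment from $\hat\rho$ to $S_J\rho$. The remainder after order $K$ is at most

$$C(\lambda^{1+\delta}n^{-\tau_2}\log n)^K\le n^{-2+O(\delta)}.$$

$\boxed{\text{Term (c)}}$ We start with a variance bound valid for every order. By multilinearity, $U_{\mathbf j}-\theta_{\mathbf j}=\sum_{I\ne\emptyset}U_{\mathbf j,I}$. Here $U_{\mathbf j,I}$ has the centered argument $P_{j_i}(\delta_Z-\rho)$ in each slot $i\in I$, and $e_{j_i}$ in the other slots. It is a degenerate U-statistic, so its second moment is at most $Cn^{-|I|}$ times that of its kernel.

Let $\mathsf N$ be a pair of independent Gaussian white noises on $\mathbb T^d$. Since $p,q\le L$, every linear form $\ell$ satisfies

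$$\operatorname{Var}\ell(P_j\delta_Z)\le L\sup_{\|F\|_2\le1}\ell(P_jF)^2=L\,\mathbb E\,\ell(P_j\mathsf N)^2.\tag{III.2}$$

Applying this in one slot at a time, with independent copies $\mathsf N_i$, gives

$$\mathbb EU_{\mathbf j,I}^2\le Cn^{-|I|}\,\mathbb E\,D^k\theta(\hat\rho)\big[(P_{j_i}\mathsf N_i)_{i\in I},(e_{j_i})_{i\notin I}\big]^2.\tag{III.3}$$

The same bound holds with $S_J-S_0$ and $e$ in place of the individual blocks.

The total error of order one is the average of $\langle S_J\psi_{\hat\rho},\delta_{Z_i}-\rho\rangle$ over the second half. Its variance is $O(1/n)$.

For order two, (II.6) bounds the standard deviation of the part with $|I|=1$ by $Cn^{-1/2}\lambda\|e\|_{H^{-1}}=o(n^{-1/2})$. For $|I|=2$, let $(\phi_a)$ be the real orthonormal trigonometric basis of mean-zero pairs of degree at most $\lambda$, with frequencies $\xi_a$. By (II.6),

$$\sum_{b:\,|\xi_b|\ge|\xi_a|}D^2\theta(\hat\rho)[\phi_a,\phi_b]^2\le C\lambda^2|\xi_a|^{-4}.$$

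By symmetry, this part has variance at most $Cn^{-2}\lambda^2\sum_{0<|\xi|\le\lambda}|\xi|^{-4}$. For $d\le4$, this is $o(1/n)$ because $\tau<1/2$. For $d\ge5$, it is at most $Cn^{-2}\lambda^{d-2}\le C\lambda^{-4\alpha-2}$ because $\tau\le\tau_1$.

$\boxed{\text{Term (d)}}$ By symmetry, assume that $\nu_i=2^{j_i}$. Put $\beta(\nu)=\nu^{-\alpha-1}$ and $\sigma(\nu)=n^{-1/2}\nu^{d/2-1}$. Then $\beta(\lambda_0)\asymp\sigma(\lambda_0)\asymp n^{-\tau_2}$, and $\beta(\nu)\le C\sigma(\nu)$ for $\nu\ge\lambda_0$.

First consider an omitted $\mathbf j$. If $\nu_1>n^\delta\nu_2$, then $\|e_{j_1}\|_{H^{-N}}\le C_N\nu_1^{-N}$. Using (II.5) with $\Lambda=\nu_2$ and $N$ large gives $|\theta_{\mathbf j}|\le C/n$. Otherwise, (II.5) with $\Lambda=\nu_1$ and $N=1$ gives

$$|\theta_{\mathbf j}|\le n^{O(\delta)}\beta(\nu_1)\prod_{i\ge2}\nu_1\beta(\nu_i)\le n^{O(\delta)}B_{\mathbf j}.$$

Next consider a retained $\mathbf j$ and a nonempty $I$, and let $l=\min I$. The stationary Gaussian polynomial $\mathcal IP_j\mathsf N$ has pointwise variance at most $C2^{j(d-2)}\log n$. A maximal inequality on a grid gives

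$$\mathbb E\|\mathcal IP_j\mathsf N\|_\infty^2\le Cn\,\sigma(2^j)^2\log^2n.$$

In (III.3), integrate first over $\mathsf N_l$ using the equality in (III.2). Then apply (II.5) with $\Lambda=\nu_1$ and $N=1$, placing slot $l$ first. If $j_l>j_0$, we have $\|P_{j_l}F\|_{H^{-1}}\le C\nu_l^{-1}\|F\|_2$, and so

$$(\mathbb EU_{\mathbf j,I}^2)^{1/2}\le\frac{n^{O(\delta)}}{\sqrt n\,\nu_l}\prod_{i\in I\setminus\{l\}}\nu_1\sigma(\nu_i)\prod_{i\notin I}\nu_1\beta(\nu_i)
\le\frac{n^{O(\delta)}}{\sqrt n\,\nu_1}\prod_{i\ge2}\nu_1\sigma(\nu_i)\le n^{O(\delta)}V_{\mathbf j}.$$

When $l\ne1$, the middle step uses $\nu_l^{-1}\nu_1\beta(\nu_1)\le\beta(\nu_l)\le C\sigma(\nu_l)$.

If $j_l=j_0$, the first inequality holds without the factor $\nu_l^{-1}$. In this case $\nu_i=\lambda_0$ for all $i\in I$, so the bound is at most $n^{-1/2-(\tau_2-\tau)+O(\delta)}$.

It remains to show that, for some $c_1>0$ independent of $\delta$,

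$$\min(B_{\mathbf j},V_{\mathbf j})\le Cn^{-(2\alpha+1)\tau-c_1}\qquad(3\le k\le K).\tag{III.4}$$

Up to constant factors, write $\nu_1=n^x$, and write $n^y$ for the geometric mean of $\nu_3,\dots,\nu_k$. Then $(x,y)$ lies in the triangle $\tau_0\le y\le x\le\tau$. The exponents of $B_{\mathbf j}$ and $V_{\mathbf j}$ are

$$\mathsf b=-(2\alpha+1)x+(k-2)\big(x-(\alpha+1)y\big),$$

$$\mathsf v=-1+(\tfrac d2-1)x+(k-2)\big(x+(\tfrac d2-1)y-\tfrac12\big).$$

The minimum of two affine functions on a triangle attains its maximum at a boundary point. It therefore suffices to check that $\min(\mathsf b,\mathsf v)<-(2\alpha+1)\tau$ on each side.

- On $x=\tau$, we have $x-(\alpha+1)y\le\tau-\tau_2<0$, so $\mathsf b<-(2\alpha+1)\tau$.
- On $y=\tau_0$, the last bracket in $\mathsf v$ equals $x-\tau_2<0$. Hence $\mathsf v<-1+(d/2-1)\tau\le-(2\alpha+1)\tau$.
- On $x=y$, the function $\mathsf b$ decreases and $\mathsf v$ increases. They cross at the value $-k(k\alpha+1)/D_k$, where $D_k=(4\alpha+d)+(k-2)(2\alpha+d)$.

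To finish the last case, put $\bar\alpha=\min(\alpha,1)$. The conditions on $\tau$ give $\tau(4\alpha+d)\le2$ and $\tau(2\alpha+d)<1+\bar\alpha$. Since $(2\alpha+1)\bar\alpha\le3\alpha\le k\alpha$,

$$(2\alpha+1)\tau D_k<(2\alpha+1)\big(k+(k-2)\bar\alpha\big)\le k(k\alpha+1).$$

This proves (III.4).

**Conclusion.** There are $O(\log^Kn)$ multi-indices. For $\delta$ small enough, terms (b) and (d) are therefore $o(n^{-1/2}+n^{-(2\alpha+1)\tau})$ in conditional $L^1$.

Clip $\tilde\theta$ to a fixed bounded interval containing the range of $\theta$ in its interior. The failure of (III.1) then contributes $O(1/n)$ to the risk. Repeat the construction with the halves exchanged, and let $\hat\theta$ be the average of the two estimates. This gives the risk bound.

If $(2\alpha+1)\tau>1/2$, every error except that of order one is $o_P(n^{-1/2})$. By Lemma II.2, $\|S_J\psi_{\hat\rho}-\psi_\rho\|_\infty\to0$ in probability. Thus

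$$\hat\theta-\theta=\frac1n\sum_{i=1}^n\langle\psi_\rho,\delta_{Z_i}-\rho\rangle+o_P(n^{-1/2}),$$

and the central limit theorem follows. $\square$

**Remark on Theorem III.3.** The nonparametric part of the risk is the power $2\alpha+1$ of the larger of two lengths:

- $n^{-\tau_1}$, below which oscillations of the densities cannot be detected;
- $n^{-\tau_2}$, the error of the estimated map, below which oscillations of $p$ and $q$ cannot be aligned.

For $d\ge3$, the bound inherited from map estimation is $n^{-\tau_2}$, which is never parametric. In contrast, Theorem III.3 gives root-$n$ estimation and asymptotic normality when

$$\alpha>\max\Big\{\frac d4-1,\ \frac{\sqrt{d-1}-1}2\Big\},$$

and rules out root-$n$ estimation under the reverse strict inequality. The three regimes are illustrated below for $d=10$.

| Smoothness $\alpha$ | Exponent for the map | Exponent $r$ | Limiting factor |
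|---|---|---|---|
| $1/2$ | $3/22$ | $3/11$ | alignment |
| $5/4$ | $9/50$ | $7/15$ | detection |
| $5/2$ | $7/30$ | $1/2$ | parametric noise |

The theorem also restricts estimation of the potential. By Proposition III.2, no estimator of $u$ has worst-case $L^1$ error smaller than $n^{-r-o(1)}$. For $d\ge4$ and $\alpha<(\sqrt3-1)/2$, this is polynomially slower than the rate $n^{-(\alpha+2)/(2\alpha+d)}$ suggested by the two extra derivatives of $u$.

We do not determine the factor $n^{o(1)}$ in the alignment regime, nor do we treat domains with boundary. The transport cost itself, $f=|x-y|^2$ and $g=0$, has $v\equiv0$, so only part 1 applies to it.

## IV. Minimax Lower Bounds

We now prove part 2 of Theorem III.3. Fix $\rho_0$ and $v$ as in Assumption III.1, and fix $\delta\in(0,\min(\alpha,1))$. A subscript $0$ marks the objects attached to $\rho_0$.

### A. Interaction of Two Oscillations

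In the next lemma, $E$ and $z$ generate fine oscillations of $p$ and $q$. The function $w$ generates a displacement comparable to their wavelength.

**Lemma IV.1.** *Let $\Lambda\to\infty$. Suppose that a periodic vector field $E$ and periodic functions $z,w$ satisfy, for all $j\ge0$,*

$$\|\nabla^jE\|_\infty+\|\nabla^{j+1}z\|_\infty\le C_j\Lambda^{j-1},\qquad\|\nabla^{j+1}w\|_\infty\le C_j\Lambda^{j/(\alpha+1)-1}.$$

*Put $E'=-q_0\,(\nabla z)\circ T_0^{-1}$ and*

$$\rho_{a,b}=\big(p_0+c_0\operatorname{div}(A_0\nabla w)+a\operatorname{div}E,\ \ q_0+b\operatorname{div}E'\big).$$

*For every sufficiently small fixed $c_0>0$ and all $|a|,|b|\le c_0\Lambda^{-\alpha}$, we have $\rho_{a,b}\in\mathcal P(\alpha,L)$ and*

$$\partial_a\partial_b\theta(\rho_{a,b})=\int\operatorname{div}E(x)\ v(x)\cdot\nabla z\big(x+c_0DT_0(x)^{-1}\nabla w(x)\big)\,dx+o(\Lambda^{-1}).\tag{IV.1}$$

*The remainder is uniform in $a,b,E,z,w$.*

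*Proof.* Interpolation gives $\|\rho_{a,b}-\rho_0\|_{\mathcal C^\alpha}\le Cc_0$, which proves membership in the class. It also gives $\rho_{a,b}\in\mathcal O_\Lambda$ and $\rho_{a,b}\to\rho_0$ in $\mathcal C^\delta$.

Let $T,A,\zeta,\mathcal G$ be attached to $\rho_{a,b}$. By Lemma II.2, $T$, $DT$, $A$ and $\nabla\zeta$ converge uniformly to their values at $\rho_0$. Remainders of functions in this proof are measured in $L^2$.

By (II.3),

$$\operatorname{div}\big(\bar A(T-T_0)\big)=\operatorname{div}\big(c_0A_0\nabla w+aE+bA_0\nabla z\big),$$

where $\bar A\to A_0$ uniformly. The energy estimate yields $T-T_0=c_0\nabla w+o(\Lambda^{-1})$. Hence $\Phi:=T_0^{-1}\circ T$ satisfies

$$\Phi=\mathrm{id}+c_0(DT_0)^{-1}\nabla w+o(\Lambda^{-1}).\tag{IV.2}$$

Write a dot for $\partial_b$. Since $D\Phi\to I$ uniformly,

$$\nabla\dot u=\mathcal G\big(q_0(T)\operatorname{cof}(DT)\,(\nabla z)\circ\Phi\big)=\mathcal G\big(A\nabla(z\circ\Phi)\big)+o(\Lambda^{-1})=(\nabla z)\circ\Phi+o(\Lambda^{-1}).\tag{IV.3}$$

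Proposition II.3(2) gives $\|\nabla\dot u\|_2\le C/\Lambda$ and $\|D^2\dot u\|_2\le C$. As $p$ does not depend on $b$, we have $\dot A=-A\,D^2\dot u\,(DT)^{-1}$. Differentiating (II.2) therefore gives

$$\nabla\dot\zeta=\mathcal G\big((pf_{yy}+g_{yy})\nabla\dot u+A\,D^2\dot u\,(DT)^{-1}\nabla\zeta\big).$$

The field $R_0=(DT_0)^{-1}\nabla\zeta_0$ is fixed and smooth, so the argument of $\mathcal G$ is $A\nabla(R_0\cdot\nabla\dot u)+o(1)$. Thus $\nabla\dot\zeta=\nabla(R_0\cdot\nabla\dot u)+o(1)$. Since $\dot\psi^p=f_y\cdot\nabla\dot u-\dot\zeta$, we obtain $\nabla\dot\psi^p=\nabla(v\cdot\nabla\dot u)+o(1)$. Consequently,

$$\partial_a\partial_b\theta=-\int E\cdot\nabla\dot\psi^p=\int(\operatorname{div}E)\,v\cdot\nabla\dot u+o(\Lambda^{-1}).$$

Insert (IV.3) and (IV.2), using that $\operatorname{div}E$ and $D^2z$ are bounded. $\square$

We use the method of two priors [24, Sec. 2.7.4]. Suppose the means of $\theta$ under two priors differ by $\gamma_n>0$, both standard deviations are $o(\gamma_n)$, and the induced laws of the data are within total variation distance $1/2$. Then $\mathcal R_n\ge c\gamma_n$.

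In both constructions, we partition $\mathbb T^d$ into cubes $Q=x_Q+[0,h)^d$ and fix a nonzero $\varphi\in\mathcal C_c^\infty((0,1)^d)$. For a function $F$ supported in the unit cube, we write $F_Q(x)=F((x-x_Q)/h)$.

Each prior has one independent parameter per cube. Changing this parameter changes $\rho$ by the divergence of a field of $L^1$ norm at most $Ch^{\alpha+1+d}$. Since $\|\nabla\psi\|_\infty\le C$ on the class, the Efron–Stein inequality gives

$$\sqrt{\operatorname{Var}\theta}\le Ch^{\alpha+1+d/2}.\tag{IV.4}$$

### B. The Detection and Parametric Bounds

Take $\Lambda=h^{-1}=\lceil n^{\tau_1}\rceil$ and $w=0$. For independent uniform signs $\epsilon_Q$, put

$$E=h\sum_Q\epsilon_Q\,v(x_Q)\varphi_Q,\qquad z=h^2\sum_Q\epsilon_Q\varphi_Q.$$

By (IV.1), uniformly over the signs,

$$\partial_a\partial_b\theta=h\Big(\int_{\mathbb T^d}\int_{[0,1]^d}\big(v(x)\cdot\nabla\varphi(y)\big)^2\,dy\,dx+o(1)\Big)\ge ch.\tag{IV.5}$$

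Let $\bar a=c_0h^\alpha$. Integrate over $[-\bar a,\bar a]^2$ and average over the signs. Reversing all signs sends $\rho_{a,b}$ to $\rho_{-a,-b}$, so

$$\mathbb E\,\theta(\rho_{\bar a,\bar a})-\mathbb E\,\theta(\rho_{\bar a,-\bar a})\ge ch^{2\alpha+1}.$$

Under either prior, the perturbations belonging to different cubes have mean zero and disjoint supports. Each has squared $L^2$ norm at most $C\bar a^2h^d$. Let $\epsilon'$ be an independent copy of the signs. The $\chi^2$ divergence of either mixture from the law of the data under $\rho_0$ then satisfies

$$1+\chi^2\le\mathbb E\exp\Big(n\sum_Q\epsilon_Q\epsilon'_Q\kappa_Q\Big)\le\exp(Cn^2\bar a^4h^d)\le\exp(Cc_0^4),$$

with deterministic $0\le\kappa_Q\le C\bar a^2h^d$. For small $c_0$, the two mixtures are within total variation distance $1/2$.

If $(2\alpha+1)\tau_1<1/2$, then $d>4\alpha+4$, and (IV.4) is $o(h^{2\alpha+1})$. Hence $\mathcal R_n\ge cn^{-(2\alpha+1)\tau_1}$ in this case.

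For all $\alpha,d$, (IV.5) with one small fixed $h$ shows that $\theta$ is nonconstant along some segment of smooth pairs in the class. Its derivative is thus nonzero at an interior point of that segment. Two points there at distance $cn^{-1/2}$ have values of $\theta$ differing by order $n^{-1/2}$. For small $c$, their sample laws are within total variation distance $1/2$. This gives $\mathcal R_n\ge cn^{-1/2}$, which also covers the case $(2\alpha+1)\tau_1\ge1/2$.

### C. The Alignment Bound

By the parametric bound, we may assume that $(2\alpha+1)\tau_2<1/2$, that is, $d>4\alpha^2+4\alpha+2$. After relabeling coordinates, $v_1\not\equiv0$.

Fix $\varepsilon>0$, let $h^{-1}=\lceil n^{(1+\varepsilon)\tau_0}\rceil$, and choose $\Lambda\in2\pi\mathbb N$ with $\Lambda\asymp h^{-\alpha-1}$. Let $\mathbf e_1$ be the first coordinate vector. For parameters $t_Q\in[-1,1]$, set

$$E=\frac{v_1(x)\sin(\Lambda x_1)}\Lambda\,\mathbf e_1,\qquad z=\frac{\sin(\Lambda x_1)}{\Lambda^2},\qquad w=\frac h\Lambda\sum_Qt_Q\varphi_Q.$$

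These satisfy the hypotheses of Lemma IV.1. The fine oscillations are now deterministic, and the parameters $t_Q$ control their relative phase

$$\vartheta_t(x)=c_0\sum_Qt_Q\,m(x)\cdot(\nabla\varphi)_Q(x),\qquad m=(DT_0)^{-1}\mathbf e_1.$$

Indeed, (IV.1) gives

$$\Lambda\,\partial_a\partial_b\theta=\int v_1^2\cos(\Lambda x_1)\cos(\Lambda x_1+\vartheta_t)+o(1)=\frac12\int v_1^2\cos\vartheta_t+o(1).\tag{IV.6}$$

In the last step, integration by parts bounds $\int v_1^2\cos(2\Lambda x_1+\vartheta_t)$ by $O((\Lambda h)^{-1})=o(1)$.

*Choice of priors.* If the $t_Q$ are i.i.d. with a fixed law $\pi$, the mean of (IV.6) converges to $\int\Gamma\,d\pi$, where

$$\Gamma(t)=\frac12\int_{\mathbb T^d}\int_{[0,1]^d}v_1(x)^2\cos\big(c_0t\,m(x)\cdot\nabla\varphi(y)\big)\,dy\,dx.$$

The function $\Gamma$ is entire and bounded on $\mathbb R$, and $\Gamma''(0)<0$. It is therefore not a polynomial on $[-1,1]$.

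Fix an integer $M>2(1+\varepsilon)/\varepsilon$. There is a finite signed measure on $[-1,1]$ that annihilates $1,t,\dots,t^M$ but not $\Gamma$. Its normalized positive and negative parts $\pi_+,\pi_-$ have the same first $M$ moments and different means of $\Gamma$.

*Separation.* Let $\mathcal D(a,b)$ be the difference of the means of $\theta(\rho_{a,b})$ under the two product priors. By (IV.6), $\Lambda\,\partial_a\partial_b\mathcal D$ converges uniformly to a nonzero constant. Integrating over $[0,c_0\Lambda^{-\alpha}]^2$ shows that one of the four corners satisfies

$$|\mathcal D(a,b)|\ge c\Lambda^{-2\alpha-1}\asymp h^{(\alpha+1)(2\alpha+1)}.$$

Fix this corner. The condition on $d$ gives $\alpha+1+d/2>(\alpha+1)(2\alpha+1)$, so the standard deviations in (IV.4) are negligible compared with this gap.

*Indistinguishability.* The density $q$ does not depend on the $t_Q$, so only the $X$-sample matters. We replace $\pi_+$ by $\pi_-$ in one cube at a time.

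Conditionally on the other parameters, $p=\bar p+t_Q\eta$. Here $\bar p\ge1/L$ is a density, $\int\eta=0$, and $\kappa:=\int\eta^2/\bar p\le Ch^{2\alpha+d}$. In particular, $n\kappa\le Cn^{-\varepsilon}$. The likelihood ratio relative to $\bar p^{\otimes n}$ is

$$\prod_{i=1}^n\Big(1+t_Q\frac{\eta(X_i)}{\bar p(X_i)}\Big)=\sum_{k=0}^nt_Q^k\,\mathcal E_k,$$

where the $\mathcal E_k$ are orthogonal under $\bar p^{\otimes n}$ and $\mathbb E\mathcal E_k^2=\binom nk\kappa^k$.

The terms with $k\le M$ have the same average under $\pi_+$ and $\pi_-$. One replacement therefore changes the law of the data in total variation by at most

$$\Big(\sum_{k>M}(n\kappa)^k\Big)^{1/2}\le Cn^{-\varepsilon M/2}.$$

There are $h^{-d}\le Cn^{1+\varepsilon}$ cubes, so the total variation distance between the two mixtures tends to zero.

We conclude that $\mathcal R_n\ge cn^{-(1+\varepsilon)(2\alpha+1)\tau_2}$. Since $\varepsilon>0$ is arbitrary, the proof of Theorem III.3 is complete. $\square$

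## References

[1] N. Courty, R. Flamary, D. Tuia, and A. Rakotomamonjy, "Optimal transport for domain adaptation," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 39, 2017.

[2] W. Torous, F. Gunsilius, and P. Rigollet, "An optimal transport approach to estimating causal effects via nonlinear difference-in-differences," arXiv:2108.05858.

[3] G. Schiebinger *et al.*, "Optimal-transport analysis of single-cell gene expression identifies developmental trajectories in reprogramming," *Cell*, vol. 176, 2019.

[4] J.-C. Hütter and P. Rigollet, "Minimax estimation of smooth optimal transport maps," *Ann. Statist.*, vol. 49, 2021.

[5] T. Manole, S. Balakrishnan, J. Niles-Weed, and L. Wasserman, "Plugin estimation of smooth optimal transport maps," *Ann. Statist.*, vol. 52, 2024.

[6] S. Balakrishnan and T. Manole, "Stability bounds for smooth optimal transport maps and their statistical implications," arXiv:2502.12326.

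[7] T. Manole, S. Balakrishnan, J. Niles-Weed, and L. Wasserman, "Central limit theorems for smooth optimal transport maps," arXiv:2312.12407.

[8] A. González-Sanz and S. Sheng, "Linearization of Monge–Ampère equations and statistical applications," arXiv:2408.06534.

[9] A. González-Sanz, G. Mordant, and S. Sheng, "Empirical optimal transport potentials: fast rates and a functional central limit theorem," arXiv:2608.00649.

[10] R. Sadhu, Z. Goldfeld, and K. Kato, "Stability and statistical inference for semidiscrete optimal transport maps," *Ann. Appl. Probab.*, vol. 34, 2024.

[11] P. Rigollet and A. J. Stromme, "On the sample complexity of entropic optimal transport," *Ann. Statist.*, vol. 53, 2025.

[12] S. Balakrishnan, T. Manole, and L. Wasserman, "Statistical inference for optimal transport maps: recent advances and perspectives," arXiv:2506.19025.

[13] P. J. Bickel and Y. Ritov, "Estimating integrated squared density derivatives: sharp best order of convergence estimates," *Sankhyā A*, vol. 50, 1988.

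[14] L. Birgé and P. Massart, "Estimation of integral functionals of a density," *Ann. Statist.*, vol. 23, 1995.

[15] G. Kerkyacharian and D. Picard, "Estimating nonquadratic functionals of a density using Haar wavelets," *Ann. Statist.*, vol. 24, 1996.

[16] J. Robins, L. Li, E. Tchetgen, and A. van der Vaart, "Higher order influence functions and minimax estimation of nonlinear functionals," in *Probability and Statistics: Essays in Honor of David A. Freedman*, IMS, 2008.

[17] E. Tchetgen, L. Li, J. Robins, and A. van der Vaart, "Minimax estimation of the integral of a power of a density," *Statist. Probab. Lett.*, vol. 78, 2008.

[18] Yu. I. Ingster, "Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics," *Theory Probab. Appl.*, vol. 31, 1987.

[19] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, vol. 113, 1999.

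[20] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Ann. Statist.*, vol. 39, 2011.

[21] D. Cordero-Erausquin, "Sur le transport de mesures périodiques," *C. R. Acad. Sci. Paris Sér. I Math.*, vol. 329, 1999.

[22] L. A. Caffarelli, "The regularity of mappings with a convex potential," *J. Amer. Math. Soc.*, vol. 5, 1992.

[23] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

[24] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
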